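\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\UU}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}

\title{Adjacencies on random ordering polytopes\\ with missing menus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiple Choice Polytope (MCP) consists of the choice probabilities that random rankings generate when every menu is offered. Doignon and Saito (2023) determine its edges. Young (1978) does the same when the menus are all the pairs of alternatives. We give an explicit, polynomial-time criterion for the adjacency of vertices when the menus are all those with size in an arbitrary prescribed set. More generally, our criteria cover the collections of menus that we call rich, taken alone or together with all pairs. The rich collections are exactly those for which adding all supersets of the menus leaves the graph of the polytope unchanged. For an arbitrary collection, we find the exact dimension up to which this addition leaves the faces unchanged. For any collection containing all pairs, we describe the smallest face through two vertices, and we show that deciding adjacency is coNP-complete when the other menus are some of the triples. If pairs may be missing, every $0/1$-polytope occurs as a face.
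\end{abstract}

\section{Introduction}

In the random ordering model of \citet{BM}, a subject draws a ranking of the alternatives at random and then picks the best alternative in the menu on offer. When all menus are offered, the predictions of the model form the Multiple Choice Polytope (MCP). \citet{Fal} describes the MCP by linear inequalities, and \citet{Fio04} identifies it with the flow polytope of an acyclic network. \citet{DS} use this identification to characterize the edges: two rankings give nonadjacent vertices exactly when they can be cut into the same upper and lower sets of alternatives and differ on both sets. They also explain that this relation is the one behind the identification theorem of \citet{Tur}.

Data sets seldom cover all menus. We call the collection $\MM$ of available menus a \textsl{design}, and write $\PP(\MM)$ for the resulting polytope, which is a projection of the MCP. Falmagne's description extends to designs closed under taking supersets (\citealp{McF}; see \citealp{CSZ} for a recent account, and for algorithms which handle other designs by lifting them to flows). For such designs the flow argument still gives the edges. At the other extreme, the design of all pairs gives the linear ordering polytope, whose edges were characterized by \citet{You}. We know of no earlier criterion for designs between these two cases, for instance all triples, or all pairs and all quadruples.

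Our main results, Propositions~\ref{P_rich} and~\ref{P_main}, extend the vertex theorem of Doignon and Saito to a class of designs which contains both known cases. Call a design \textsl{rich} if, whenever a set $T$ includes one of its menus, any three or fewer alternatives of $T$ lie together in one of its menus inside $T$. For a rich design, cutting the two rankings remains the only cause of nonadjacency. When all pairs are added to a rich design, exactly one further cause appears: an exchange inside an interval placed low in both rankings. This settles the adjacency of vertices for every design specified by a set of menu sizes (Section~\ref{S_sizes}).

We also determine how far such statements can go. For an arbitrary design, Proposition~\ref{P_faces} gives the exact dimension up to which the faces of $\PP(\MM)$ are those of a flow polytope lying above it. It follows that richness is necessary and sufficient for the graph to be unchanged by the addition of all supersets, and that $\PP(\MM)$ has the graph of the MCP if and only if $\MM$ contains all pairs and all triples. For every design containing all pairs, Proposition~\ref{P_blend} characterizes adjacency through betweenness constraints. In that generality the problem is coNP-complete (Proposition~\ref{P_hard}). Once pairs may be missing, the faces are arbitrary $0/1$-polytopes (Proposition~\ref{P_univ}). We do not treat the adjacency of facets, the other subject of \citet{DS}: already for the design of all pairs, no complete list of the facets is known.

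Two of our tools have antecedents. The alternating sums of Section~\ref{S_faces} resemble those used by \citet{Kah} for the neighborliness of marginal polytopes; see also \citet{MW}, who obtain a sharp threshold for mixtures of rankings observed through groups of comparisons. The coloring argument of Section~\ref{S_pairs} comes from the theory of transitive orientations of \citet{Gal}.

\section{Basic Definitions and Results}

\subsection{Polytopes}
Two vertices of a polytope are \textsl{adjacent} when they are the ends of an edge, that is, when the smallest face containing them has no third vertex. A \textsl{$j$-face} is a face of dimension $j$; the empty face has dimension $-1$. We use three standard facts \citep{Zie95}.
\begin{enumerate}[\quad(P1)]
\item The smallest face containing given points has their barycenter in its relative interior. A vertex lies in this face if and only if it has positive weight in some expression of the barycenter as a convex combination of vertices.
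\item A convex subset $F$ of a polytope is a face if it includes every segment of the polytope whose relative interior meets $F$.
\item In a polytope of dimension $d$, a $j$-face with $j\le d-2$ lies in at least $d-j$ faces of dimension $j+1$, and in exactly two when $j=d-2$.
\end{enumerate}

\subsection{Rankings}
Throughout, $\CC$ is a set of $n\ge2$ alternatives. A \textsl{ranking} $L$ is a linear ordering of $\CC$, listed from best to worst. From a nonempty set, $L$ \textsl{chooses} the best element. The \textsl{ending sets} of $L$ are the sets
\[
L(i):=\{j\in\CC \mid i\ge_L j\},\qquad i\in\CC .
\]
An \textsl{interval} of $L$ is a set of consecutive alternatives. An \textsl{inversion} of two rankings is a pair of alternatives which they order differently. The inversions are the links of the \textsl{inversion graph}, whose nodes are the alternatives.

\begin{lemma}\label{L_comp}
The connected components of the inversion graph of $L$ and $L'$ are intervals of both rankings, and they come in the same order in both.
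\end{lemma}

\begin{proof}
If $u>_Lv>_Lw$ and $\{u,w\}$ is an inversion, then so is $\{u,v\}$ or $\{v,w\}$. Hence each component is an interval of $L$, and by symmetry of $L'$. The second assertion holds because no inversion joins two components.
\end{proof}

The next lemma goes back to \citet{Gal}. We include its short proof.

\begin{lemma}\label{L_Gallai}
Color the pairs of a finite set $B$, where $|B|\ge2$, with three colors so that no triangle shows all three. Then one of the three colors forms a disconnected graph on $B$.
\end{lemma}

\begin{proof}
Take a smallest counterexample $B$, so that $|B|\ge3$, and let $v\in B$. One color, say color~1, has components $B_1,\dots,B_h$ on $B\setminus\{v\}$ with $h\ge2$. By the condition on triangles, all pairs between two given components have the same color. Each $B_j$ contains some $z_j$ with $\{v,z_j\}$ of color~1. Some pair $\{v,u\}$ has color~2, say with $u\in B_i$. For $j\ne i$ the pair $\{u,z_j\}$ must then have color~2. So all pairs joining $B_i$ to the other components have color~2. In the same way, all pairs joining some $B_{i'}$ to the other components have color~3. This is impossible, whether $i=i'$ or not.
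\end{proof}

\subsection{Flow polytopes}
The \textsl{flow polytope} of an acyclic network with source $s$ and sink $t$ is the convex hull of the characteristic vectors of its $s$--$t$ paths. We identify these paths with the vertices.

\begin{theorem}[\citealp{DS}, Lemma~4.1 and Proposition~4.2]\label{T_DS}
In the flow polytope of an acyclic network, the vertices of the smallest face containing given $s$--$t$ paths are the $s$--$t$ paths included in their union. Two distinct $s$--$t$ paths are nonadjacent if and only if they share an internal node and differ both before and after it.
\end{theorem}

\section{The Choice Polytope of a Design}

A \textsl{menu} is a set of at least two alternatives, and a \textsl{design} is a collection of menus. We write $\BB$ for the design of all pairs. Given a design $\MM$ and a ranking $L$, the point $p^L_\MM$ has one coordinate for each $i\in S\in\MM$. This coordinate, written $p^L(i,S)$, equals $1$ if $L$ chooses $i$ from $S$, and $0$ otherwise. We omit the index $\MM$ when it is clear.

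\begin{definition}
The \textsl{choice polytope} $\PP(\MM)$ is the convex hull of the points $p^L_\MM$, where $L$ ranges over all rankings.
\end{definition}

Being $0/1$ points, the $p^L_\MM$ are all vertices. Distinct rankings may give the same vertex, but not if $\BB\subseteq\MM$. The MCP is the choice polytope of the design of all menus.

For $i\in V$, we have $p^L(i,V)=1$ exactly when $V\subseteq L(i)$. Therefore, for menus $S\subseteq T$ and $i\in S$,
\begin{equation}\label{E_Mobius}
\sum_{S\subseteq V\subseteq T}(-1)^{|V\setminus S|}\,p^L(i,V)=
\begin{cases}1&\text{if } S=L(i)\cap T,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

A design $\UU$ is \textsl{upper} if it contains all supersets of its menus. The construction of \citet{Fio04} applies to any nonempty upper design, as follows. The nodes of the network $D_\UU$ are the menus of $\UU$ and a sink $t$; the source is $\CC$. For each $i\in S\in\UU$, an arc with \textsl{label} $i$ leaves $S$. It ends at $S\setminus\{i\}$ if this set is in $\UU$, and at $t$ otherwise.\footnote{Parallel arcs may enter $t$. Subdividing them affects neither the polytope nor the conditions in Theorem~\ref{T_DS}.} Reading a ranking $L$ as a sequence of labels, until $t$ is reached, gives a path from $\CC$ to $t$ through the ending sets of $L$ that lie in $\UU$. Every $\CC$--$t$ path arises in this way. For $T=\CC$, the left-hand sides of~\eqref{E_Mobius} define a triangular, invertible linear map which sends $p^L_\UU$ to the characteristic vector of the path of $L$. Thus $\PP(\UU)$ is affinely isomorphic to the flow polytope of $D_\UU$.

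\section{The Faces that Survive the Removal of Menus}\label{S_faces}

In this section $\MM$ is any design, $\UU$ is any upper design including $\MM$, and $\pi:\PP(\UU)\to\PP(\MM)$ is the surjection which forgets the menus outside $\MM$.

\begin{definition}
For $T\in\UU$ and distinct $a,b\in T$, set
\[
\NN(a,b,T):=\{S\in\UU\mid \{a,b\}\subseteq S\subseteq T\}.
\]
The \textsl{threshold} $\tau=\tau(\MM,\UU)$ is the minimum of $|\NN(a,b,T)|$ over all $T\in\UU\setminus\MM$ and all distinct $a,b\in T$. If $\MM=\UU$, we set $\tau=\infty$.
\end{definition}

\begin{lemma}\label{L_lower}
Let $x$ and $y$ be distinct points of $\PP(\UU)$ with $\pi(x)=\pi(y)$. Then $x$ is not a convex combination of fewer than $\tau$ vertices.
\end{lemma}

\begin{proof}
Write $x=\sum_L\lambda_Lp^L$ as a convex combination, and put $\Delta=x-y$. Among the menus of $\UU$ on which $\Delta$ does not vanish, take $T$ minimal for inclusion. Then $T\notin\MM$. Since $\sum_{i\in T}\Delta(i,T)=0$, there are $a,b\in T$ with $\Delta(a,T)>0>\Delta(b,T)$.

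Let $S\in\NN(a,b,T)$. All sets between $S$ and $T$ belong to $\UU$. By the minimality of $T$, for $i\in\{a,b\}$,
\[
\sum_{S\subseteq V\subseteq T}(-1)^{|V\setminus S|}\Delta(i,V)=(-1)^{|T\setminus S|}\Delta(i,T).
\]
For one of the two values of $i$ this number is positive. The same alternating sum is nonnegative at $y$ by~\eqref{E_Mobius}, so it is positive at $x$. By~\eqref{E_Mobius} again, some ranking $L$ with $\lambda_L>0$ satisfies $S=L(i)\cap T$. As $S$ contains $a$ and $b$, the alternative $i$ is the one that $L$ chooses from $\{a,b\}$. Hence $L$ determines $S$. So at least $|\NN(a,b,T)|\ge\tau$ of the $\lambda_L$ are positive.
\end{proof}

Call a face $F$ of $\PP(\UU)$ \textsl{preserved} if no point of $F$ has the same image under $\pi$ as another point of $\PP(\UU)$ (compare the strictly preserved faces of \citealp{Zie04}). In that case $\pi$ is injective on $F$, and $\pi^{-1}(\pi(F))=F$. Moreover $\pi(F)$ is a face, by (P2). Indeed, a segment whose relative interior meets $\pi(F)$ lifts to a segment whose relative interior meets $F$, and the lifted segment lies in $F$.

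\begin{lemma}\label{L_upper}
If $\tau$ is finite, some $(\tau-1)$-face of $\PP(\UU)$ is not preserved.
\end{lemma}

\begin{proof}
Take $a$, $b$, $T$ attaining the minimum, write $\NN=\NN(a,b,T)$, and fix a ranking $L_0$. For $S\in\NN$, let the ranking $L_S$ list
\begin{itemize}
\item first $\CC\setminus S$, in the order of $L_0$;
\item then $a,b$ if $|T\setminus S|$ is even, and $b,a$ if it is odd;
\item finally $S\setminus\{a,b\}$, in the order of $L_0$.
\end{itemize}
Let $F$ be the smallest face containing all the $p^{L_S}$.

Let $L'_S$ be $L_S$ with $a$ and $b$ exchanged. The two rankings choose differently from a menu $V$ exactly when $\{a,b\}\subseteq V\subseteq S$. So the vector $\sum_{S\in\NN}(p^{L_S}-p^{L'_S})$ can be nonzero only in the coordinates $(a,V)$ and $(b,V)$ with $V\in\NN$. There its value is $\pm\sum_{V\subseteq S\subseteq T}(-1)^{|T\setminus S|}$, which is nonzero exactly for $V=T$. As $T\notin\MM$, the barycenter of the $p^{L_S}$ and that of the $p^{L'_S}$ are distinct points with the same image. Thus $F$ is not preserved.

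To find the dimension of $F$, consider the union of the paths of the $L_S$ in $D_\UU$. A $\CC$--$t$ path $P$ in this union can leave the nodes containing both $a$ and $b$ only through an arc labeled $a$ or $b$. This arc starts at some $S\in\NN$, and it lies on the path of $L_S$ and on none of the other given paths. Within the union:
\begin{itemize}
\item a node $V\ne\CC$ containing both $a$ and $b$ has a single entering arc, labeled by the $L_0$-worst element of $\CC\setminus V$;
\item a node $V$ containing exactly one of $a$, $b$ has a single leaving arc, labeled by that alternative;
\item a node $V\neq t$ containing neither has a single leaving arc, labeled by the $L_0$-best element of $V$.
\end{itemize}
Hence $P$ is the path of $L_S$. By Theorem~\ref{T_DS}, $F$ has exactly $\tau$ vertices. Each uses an arc which the others avoid, so they are affinely independent.
\end{proof}

\begin{proposition}\label{P_faces}
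Let the design $\MM$ be included in the upper design $\UU$, and let $\tau=\tau(\MM,\UU)$.
\begin{enumerate}[\quad\rm(i)]
\item The map $F\mapsto\pi(F)$ is a bijection from the faces of $\PP(\UU)$ of dimension at most $\tau-2$ to the faces of $\PP(\MM)$ of dimension at most $\tau-2$. It respects inclusion in both directions, and $\pi(F)$ is affinely isomorphic to $F$.
\item If $\MM\ne\UU$, then $\PP(\MM)$ has strictly fewer $(\tau-1)$-faces than $\PP(\UU)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that the smallest face $F$ containing $r<\tau$ given vertices of $\PP(\UU)$ is preserved. Let $x$ be their barycenter, and suppose $\pi(y)=\pi(z)$ with $y\in F$ and $z\in\PP(\UU)$. By (P1), $x=(1-\varepsilon)w+\varepsilon y$ for some $w\in F$ and $0<\varepsilon<1$. The point $(1-\varepsilon)w+\varepsilon z$ has the same image as $x$, so it equals $x$ by Lemma~\ref{L_lower}. Hence $z=y$.

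(i) Let $0\le j\le\tau-2$. A $j$-face of $\PP(\UU)$ is the smallest face containing some $j+1$ vertices, so it is preserved. Conversely, let $G$ be a $j$-face of $\PP(\MM)$. Lift $j+1$ affinely independent vertices of $G$ to vertices of $\PP(\UU)$, and let $F$ be the smallest face containing the lifts. Then $F$ is preserved. The faces $\pi(F)$ and $G$ both have the barycenter of the $j+1$ vertices in their relative interior, so they are equal. The remaining assertions are the properties of preserved faces noted above.

(ii) If $\tau=1$, Lemma~\ref{L_upper} gives a vertex $v$ such that the face $\pi^{-1}(\pi(v))$ has a second vertex. As $\pi$ maps the vertices onto the vertices, their number drops.

Let now $\tau\ge2$, let $G$ be a $(\tau-1)$-face of $\PP(\MM)$, and consider the face $F=\pi^{-1}(G)$. Choose a $(\tau-3)$-face $G'$ of $G$. By (i), $\pi^{-1}(G')$ is a $(\tau-3)$-face of $F$, and the $(\tau-2)$-faces of $F$ including it correspond to the $(\tau-2)$-faces of $G$ including $G'$. By (P3) there are exactly two of the latter, and then (P3) applied to $F$ gives $\dim F\le\tau-1$. Thus $\dim F=\dim G$. So $\pi$ is injective on $F$, and $F$ is preserved. The map $G\mapsto\pi^{-1}(G)$ is therefore an injection into the preserved $(\tau-1)$-faces of $\PP(\UU)$, and Lemma~\ref{L_upper} concludes the proof.
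\end{proof}

\begin{corollary}\label{C_MCP}
The graph of $\PP(\MM)$ is isomorphic to the graph of the MCP if and only if $\MM$ contains all pairs and all triples.
\end{corollary}

\begin{proof}
By Proposition~\ref{P_faces}, the graphs of $\PP(\MM)$ and $\PP(\UU)$ are isomorphic if and only if $\tau\ge3$. When $\UU$ consists of all menus and a smallest menu outside $\MM$ has size $m$, we have $\tau=2^{m-2}$.
\end{proof}

\section{Adjacency of Vertices for a Rich Design}

Given a design $\HH$, call a subset of $\CC$ \textsl{heavy} if it includes a menu of $\HH$, and \textsl{light} otherwise. The heavy sets form the smallest upper design including $\HH$, which we denote by $\HH^\uparrow$.

\begin{definition}
The design $\HH$ is \textsl{rich} if, for every heavy set $T$ and every $X\subseteq T$ with $|X|\le3$, there is $S\in\HH$ with $X\subseteq S\subseteq T$.
\end{definition}

\begin{example}
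Every upper design is rich, and in particular so is the empty design. The design of all menus of a given size $k\ge3$ is rich. So is the design of all four-element menus containing a fixed default alternative. Any union of rich designs is rich. For $n\ge3$, the design $\BB$ is not rich.
\end{example}

\begin{lemma}\label{L_rich}
A design $\HH$ is rich if and only if $\tau(\HH,\HH^\uparrow)\ge3$.
\end{lemma}

\begin{proof}
Suppose $\HH$ is rich, and let $a,b$ be distinct elements of $T\in\HH^\uparrow\setminus\HH$. Take $S_1\in\HH$ with $\{a,b\}\subseteq S_1\subseteq T$. As $S_1\ne T$, there is $c\in T\setminus S_1$. Take $S_2\in\HH$ with $\{a,b,c\}\subseteq S_2\subseteq T$. Then $S_1$, $S_2$ and $T$ are three distinct members of $\NN(a,b,T)$.

Suppose $\HH$ is not rich, the definition failing for $X\subseteq T_0$. Enlarging $X$ if necessary, write $X=\{a,b,c\}$ with $a\ne b$ and possibly $c=a$. Take a minimal heavy set $T$ with $X\subseteq T\subseteq T_0$. Then $T\notin\HH$. By minimality, each $S\in\NN(a,b,T)$ satisfies $S\cup\{c\}=T$, so there are at most two such sets.
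\end{proof}

The \textsl{tail} of a ranking (with respect to $\HH$) is its largest light ending set. Its \textsl{head} is the ordered list of the alternatives outside the tail.

\begin{lemma}\label{L_head}
For a rich design $\HH$, we have $p^L_\HH=p^{L'}_\HH$ if and only if $L$ and $L'$ have the same head.
\end{lemma}

\begin{proof}
No menu of $\HH$ is included in the tail, so the head determines all choices. If the heads differ, let $T$ be the common ending set starting at the first position where $L$ and $L'$ differ. It is heavy. Some menu of $\HH$ inside $T$ contains the two alternatives in that position, and the rankings choose differently from it.
\end{proof}

\begin{proposition}\label{P_rich}
The graphs of $\PP(\HH)$ and $\PP(\HH^\uparrow)$ are isomorphic if and only if the design $\HH$ is rich. In that case, two distinct vertices $p^L$ and $p^{L'}$ of $\PP(\HH)$ are nonadjacent if and only if
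\begin{quote}
$(*)$ $L$ and $L'$ have a common ending set $T$ such that they do not coincide on $\CC\setminus T$, and they choose differently from some menu of $\HH$ included in $T$.
\end{quote}
\end{proposition}

\begin{proof}
The first assertion follows from Proposition~\ref{P_faces} and Lemma~\ref{L_rich}, and the isomorphism is induced by $\pi$. By Theorem~\ref{T_DS}, nonadjacency then means that the paths of $L$ and $L'$ in $D_{\HH^\uparrow}$ differ before and after some common node $T$, that is, some heavy common ending set. They differ before $T$ when $L$ and $L'$ do not coincide on $\CC\setminus T$. They differ after $T$ when the restrictions of $L$ and $L'$ to $T$ have different heads. The menus of $\HH$ included in $T$ form a rich design on $T$, so by Lemma~\ref{L_head} this happens exactly when the rankings choose differently from one of these menus. Finally, any $T$ as in $(*)$ is heavy.
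\end{proof}

\section{Adjacency of Vertices when all Pairs are Menus}\label{S_pairs}

Let $\MM$ be any design including $\BB$, and fix two distinct rankings $L$ and $L'$. In this section, ``inversion'' without further qualification refers to $L$ and $L'$.

\begin{definition}
A triple $(a,c,b)$ is \textsl{locked} if $a>_Lc>_Lb$ and $b>_{L'}c>_{L'}a$, and there is a menu of $\MM$ containing $c$ from which $L$ chooses $a$ and $L'$ chooses $b$. A ranking $R$ is a \textsl{blend} of $L$ and $L'$ if
\begin{enumerate}[\quad(B1)]
\item $R$ agrees with $L$ and $L'$ on every pair which is not an inversion;
\item reversing the comparison of $R$ on every inversion, and keeping its other comparisons, gives again a ranking, denoted by $R^*$;
\item for every locked triple $(a,c,b)$, the alternative $c$ lies between $a$ and $b$ in $R$.
\end{enumerate}
\end{definition}

Both $L$ and $L'$ are blends, and $L^*=L'$. If $R$ is a blend, so is $R^*$, because the three pairs in a locked triple are inversions.

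\begin{proposition}\label{P_blend}
Assume $\BB\subseteq\MM$. The vertices of the smallest face of $\PP(\MM)$ containing $p^L$ and $p^{L'}$ are the $p^R$ with $R$ a blend of $L$ and $L'$. Every blend satisfies
\begin{equation}\label{E_sum}
p^R+p^{R^*}=p^L+p^{L'}.
\end{equation}
In particular, $p^L$ and $p^{L'}$ are adjacent if and only if $L$ and $L'$ are the only blends.
\end{proposition}

\begin{proof}
Suppose $p^R$ lies in the smallest face. By (P1), there is a random ranking $Q$ such that $p^Q$ has expectation $(p^L+p^{L'})/2$ and $Q=R$ has positive probability. Condition (B1) is then immediate.

Suppose the comparisons in (B2) contain a cycle, and hence a cycle of length three, $u>v>w>u$. Let $\sigma(Q)$ count how many of these three comparisons hold in $Q$. For every ranking, $\sigma$ equals $1$ or $2$. By (B1) and the definition of the reversal, $\sigma(L)+\sigma(L')-\sigma(R)=3$. So $\sigma(L)=\sigma(L')=2$ and $\sigma(R)=1$. But then $\sigma(Q)$ has expectation $2$, never exceeds $2$, and equals $1$ with positive probability. This contradiction proves (B2).

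Let $(a,c,b)$ be locked by the menu $S$. The event that $Q$ chooses $a$ from $S$ has probability $1/2$. It is included in the event $a>_Qc$, which also has probability $1/2$. So the two events coincide almost surely. The same holds with $b$ in place of $a$. Almost surely, $Q$ chooses $a$ or $b$ from $S$, and therefore exactly one of $a>_Qc$ and $b>_Qc$ holds. This proves (B3).

Conversely, let $R$ be a blend. By (P1) it suffices to prove~\eqref{E_sum}. Let $L$ choose $a$ and $L'$ choose $b$ from $S\in\MM$. If $a=b$, then $R$ and $R^*$ also choose $a$, by (B1). Suppose $a\ne b$, so that $\{a,b\}$ is an inversion, and let $c\in S\setminus\{a,b\}$. If $a>_{L'}c$, then $a$ is above $c$ in $R$ and $R^*$ by (B1). If $b>_Lc$, the same holds for $b$. In the remaining case $(a,c,b)$ is locked, and $c$ lies between $a$ and $b$ in $R$ and $R^*$. So neither $R$ nor $R^*$ chooses $c$. As they order $a$ and $b$ oppositely, one chooses $a$ and the other chooses $b$.
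\end{proof}

\begin{remark}\label{R_comb}
By~\eqref{E_sum}, any two nonadjacent vertices share their midpoint with another pair of vertices. So whenever $\BB\subseteq\MM$, the polytope $\PP(\MM)$ is combinatorial in the terminology of \citet{NP}. \citet{DS} note this property for flow polytopes.
\end{remark}

When the pairs are added to a rich design, the search for a blend reduces to an inspection of intervals.

\begin{proposition}\label{P_main}
Let $\HH$ be a rich design, possibly empty, and take tails with respect to $\HH$. For distinct rankings $L$ and $L'$, the vertices $p^L$ and $p^{L'}$ of $\PP(\HH\cup\BB)$ are nonadjacent if and only if at least one of the following holds:
\begin{enumerate}[\quad\rm(a)]
\item $L$ and $L'$ have a common ending set $T$ and coincide neither on $T$ nor on $\CC\setminus T$;
\item $L$ and $L'$ have a common interval $I$ which lies in both tails and includes some, but not all, of the inversions.
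\end{enumerate}
\end{proposition}

\begin{proof}
(Sufficiency). Let $J=T$ in case (a) and $J=I$ in case (b). Obtain $R$ from $L$ by reordering $J$ as in $L'$, and $R'$ from $L'$ by reordering $J$ as in $L$. Then $R\ne L,L'$. On a menu included in $J$, the rankings $R$ and $R'$ choose as $L'$ and $L$ respectively. On any other menu of $\HH\cup\BB$, they choose as $L$ and $L'$ respectively. This is clear in case (a). In case (b) it holds for pairs because $I$ is an interval, and for menus of $\HH$ because the heads are unchanged. Thus $p^R+p^{R'}=p^L+p^{L'}$, and (P1) gives nonadjacency.

\medskip
(Necessity). Assume that the vertices are nonadjacent and that (a) fails. Proposition~\ref{P_blend} gives a blend $R\ne L,L'$. Color an inversion \textsl{red} if $R$ orders it as $L$ does, and \textsl{blue} otherwise. Color the other pairs \textsl{white}. Both red and blue occur. The coloring has two properties.

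First, every component of the blue graph or of the red graph is a common interval of $L$ and $L'$. Indeed, the blue graph is the inversion graph of $L$ and $R$, and also that of $L'$ and $R^*$. The red graph is the inversion graph of $L'$ and $R$, and also that of $L$ and $R^*$. So Lemma~\ref{L_comp} applies.

Second, no triangle shows all three colors. Suppose $\{u,v\}$ is red, $\{u,w\}$ is blue and $\{v,w\}$ is white. The four rankings $L$, $L'$, $R$, $R^*$ agree on $\{v,w\}$, and they realize all four ways of ordering the other two pairs. One of these ways produces a cycle, which is impossible.

Since (a) fails, Lemma~\ref{L_comp} shows that the inversion graph has exactly one component $B$ with more than one element. Let $T$ be the common ending set which starts with $B$. We distinguish two cases.

\smallskip
\emph{Case 1: $T$ is light.} Then $B$ lies in both tails. As the inversion graph is connected on $B$, any common interval $I\subsetneq B$ which includes an inversion satisfies (b). If the red graph or the blue graph is disconnected on $B$, let $I$ be one of its components with more than one element.

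Otherwise, by Lemma~\ref{L_Gallai}, the white graph on $B$ has components $B_1,\dots,B_h$ with $h\ge2$. On $B$, the white graph is the inversion graph of $L$ and the reverse of $L'$. By Lemma~\ref{L_comp} we may thus assume that the $B_j$ are intervals which come in the order $B_1,\dots,B_h$ in $L$ and in the opposite order in $L'$. If $h=2$, the property of triangles forces all pairs between $B_1$ and $B_2$ to have the same color. Then the red or the blue graph is disconnected on $B$, contrary to our assumption. So $h\ge3$, and we take $I=B_1\cup B_2$.

\smallskip
\emph{Case 2: $T$ is heavy.} The rankings $L$ and $L'$ choose differently from $B$, because a common best element would be isolated in the inversion graph. Hence their heads differ, and $p^L_\HH\ne p^{L'}_\HH$ by Lemma~\ref{L_head}. Condition $(*)$ implies (a), so it fails, and by Proposition~\ref{P_rich} these two vertices are adjacent in $\PP(\HH)$. Restricting~\eqref{E_sum} to the menus of $\HH$ now gives
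\[
\{p^R_\HH,\,p^{R^*}_\HH\}=\{p^L_\HH,\,p^{L'}_\HH\}.
\]
Replace $R$ by $R^*$ if necessary, which exchanges red and blue. By Lemma~\ref{L_head}, $R$ then has the head of $L$, and $R^*$ has the head of $L'$. A blue pair is ordered differently by $L$ and $R$, so it lies in the tail of $L$. It is ordered differently by $L'$ and $R^*$, so it lies in the tail of $L'$.

Let $I$ be a component of the blue graph with more than one element. It is a common interval, it lies in both tails, and it includes an inversion. The $L$-best element of $B$ belongs to some inversion, but it is outside the tail of $L$ because $T$ is heavy. So $I$ does not include all inversions, and (b) holds.
\end{proof}

\begin{remark}
If $\HH$ consists of all menus, the tails are singletons and (b) never holds. We then recover Proposition~8.1 of \citet{DS}. If $\HH$ is empty, the tails equal $\CC$ and we get a criterion for the linear ordering polytope, the case solved by \citet{You}.
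\end{remark}

\section{Consequences for Designs Given by Menu Sizes}\label{S_sizes}

For a nonempty subset $K$ of $\{2,\dots,n\}$, let $\MM_K$ consist of all menus with size in $K$. Let $k$ be the least element of $K\setminus\{2\}$, with $k=n+1$ if $K=\{2\}$.

\begin{corollary}\label{C_sizes}
The graph of $\PP(\MM_K)$ is as follows.
\begin{enumerate}[\quad\rm(i)]
\item If $2\notin K$, the vertices correspond to the lists of $n-k+1$ distinct alternatives. Two distinct lists are nonadjacent if and only if, for some $j$, their first $j$ entries form the same set and the lists differ both within and after these entries.
\item If $2\in K$, the vertices correspond to the rankings. Two distinct rankings are nonadjacent if and only if they satisfy {\rm(a)} of Proposition~\ref{P_main}, or they have a common interval which lies within the last $k-1$ positions of both and includes some but not all of their inversions.
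\end{enumerate}
In both cases adjacency can be decided in time polynomial in $n$.
\end{corollary}

\begin{proof}
The menus with size in $K\setminus\{2\}$ form a rich design, whose light sets are those of size less than $k$. Apply Lemma~\ref{L_head} and Proposition~\ref{P_rich} for (i), and Proposition~\ref{P_main} for (ii). There are only $O(n^2)$ intervals to inspect.
\end{proof}

\begin{example}
For $2\in K$, the graph loses edges each time $k$ increases. Indeed, let $3\le k\le n$, and let two rankings coincide except in their last $k$ positions, which read
\[
1,2,3,\dots,k\qquad\text{and}\qquad 3,\dots,k,2,1 .
\]
Condition (a) fails. An interval within the last $k-1$ positions of both avoids $1$ and $3$, and so includes no inversion. The rankings are thus adjacent for the value $k$. For the value $k+1$, the interval $\{1,2\}$ shows that they are not. So we get a strictly decreasing chain of $n-1$ graphs, from that of the MCP to that of the linear ordering polytope.
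\end{example}

We now measure the decrease. The counting of common intervals used below is classical; see \citet{CLP}.

\begin{corollary}
Let $n\to\infty$, with $2\in K$ and $k/n\to\alpha\in[0,1]$. The proportion of pairs of vertices of $\PP(\MM_K)$ that are adjacent tends to $e^{-\alpha^2}$.
\end{corollary}

\begin{proof}
Fix $L$, draw $L'$ uniformly, and put $h=k-1$. The expected number of common intervals of size $j$ is $(n-j+1)^2/\binom nj$. The sum of these numbers over $3\le j\le n-1$ is $O(1/n)$. So, with probability tending to $1$, there is no such interval and there are at least two inversions. In that event (a) fails for $n\ge5$. Adjacency then means $X=0$, where $X$ counts the inversions that are common intervals within the last $h$ positions of both rankings.

Fix $r\ge1$ and select $r$ pairs of consecutive alternatives in the last $h$ positions of $L$. Suppose that, after merging overlapping pairs, they form $b$ blocks. The probability that $X$ counts all of them is
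\[
(h-r)(h-r-1)\cdots(h-r-b+1)\,\frac{(n-r-b)!}{n!}.
\]
For $b=r$, there are $(\alpha^r/r!+o(1))\,n^r$ selections, each of probability $(\alpha^r+o(1))\,n^{-r}$. For $b<r$, there are $O(n^b)$ selections, each of probability $O(n^{-r})$. So the expectation of $\binom Xr$ tends to $\alpha^{2r}/r!$. By the Bonferroni inequalities, the probability of $X=0$ tends to $e^{-\alpha^2}$.
\end{proof}

\begin{remark}
The threshold of Section~\ref{S_faces} is also explicit here. Let $\ell=\min K$, and suppose that $m$ is the least element of $\{\ell,\dots,n\}\setminus K$. For $\UU=\MM_K^\uparrow$ we have $|\NN(a,b,T)|=\sum_{j=0}^{|T|-\ell}\binom{|T|-2}{j}$, which increases with $|T|$. Hence
\[
\tau(\MM_K,\MM_K^\uparrow)=\sum_{j=0}^{m-\ell}\binom{m-2}{j}.
\]
For instance, if $K=\{\ell\}$ with $\ell<n$, the threshold is $\ell$. The faces then agree with those of the flow polytope up to dimension $\ell-2$, and not in dimension $\ell-1$.
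\end{remark}

\section{Consequences for Arbitrary Designs}

We finally show that the assumptions of Section~\ref{S_pairs} cannot simply be dropped.

\subsection{All pairs and some triples}

Nonadjacency is known to be NP-complete on the partial order polytope \citep{Fio03}. We deduce the same for choice polytopes from the following consequence of Theorem~3.1 in \citet{BLS}.

\begin{theorem}[\citealp{BLS}]\label{T_BLS}
Consider a finite set with two distinguished elements $u$ and $v$, and a list of ordered triples of distinct elements. A \emph{solution} is a ranking with $u$ first and $v$ last, in which the middle entry of each listed triple lies between the two other entries. Given one solution, it is NP-complete to decide whether there is another.
\end{theorem}

\begin{proposition}\label{P_hard}
Given a design $\MM\supseteq\BB$, as a list of menus, and two distinct rankings $L$ and $L'$, it is coNP-complete to decide whether $p^L$ and $p^{L'}$ are adjacent in $\PP(\MM)$. This remains so when all menus have at most three elements and $L'$ is the reverse of $L$.
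\end{proposition}

\begin{proof}
By Proposition~\ref{P_blend}, a third blend certifies nonadjacency, and (B1)--(B3) can be checked in polynomial time.

Take an instance of the problem in Theorem~\ref{T_BLS} on the set $\CC$, with solution $L$, and let $L'$ be the reverse of $L$. Let $\MM$ consist of all pairs, the sets underlying the listed triples, and the sets $\{u,i,v\}$ for $i\ne u,v$. Every pair is an inversion, so (B1) and (B2) hold for every ranking. The locked triples are the three-element menus of $\MM$, ordered by $L$. Hence the blends are the solutions and their reverses. So $p^L$ and $p^{L'}$ are nonadjacent exactly when there is a second solution.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time criterion therefore extends Proposition~\ref{P_main} to all designs $\HH$.

\subsection{Some of the pairs}

The next statement is an analogue of the result of \citet{BS} on asymmetric traveling salesman polytopes.

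\begin{proposition}\label{P_univ}
Every $0/1$-polytope is affinely isomorphic to a face of $\PP(\MM)$, for some set of alternatives and some design $\MM$ made only of pairs.
\end{proposition}

\begin{proof}
Let $V\subseteq\{0,1\}^d$ be the set of vertices. Adding zero coordinates, we may assume $d\ge3$. Build a directed graph $G$ with nodes $(j,0)$, $(j,1)$ and $(j,w)$, for $1\le j\le d$ and $w\in\{0,1\}^d\setminus V$. Call $(j,0)$ and $(j,1)$ \textsl{partners}, and also $(j,w)$ and $(j,1-w_j)$. Join partners by two opposite arcs. For each $w\notin V$, add a directed cycle through $(1,w),\dots,(d,w)$.

For each node $z$, create two alternatives $z^+$, $z^-$ and the menu $\{z^+,z^-\}$. For each arc $(z,y)$, create the menu $\{z^+,y^-\}$. Let $F_1$ be the face of $\PP(\MM)$ on which $z^+$ is chosen from $\{z^+,y^-\}$ for every arc $(z,y)$. A point of $F_1$ is determined by its coordinates $x_z:=p(z^-,\{z^+,z^-\})$. A $0/1$ vector $x$ gives a vertex of $F_1$ exactly when the prescribed comparisons have no cycle. In such a cycle, $z^-$ can only be followed by $z^+$, and $z^+$ can only be preceded by $z^-$; both require $x_z=1$. So $x$ gives a vertex exactly when $\{z\mid x_z=1\}$ includes no directed cycle of $G$.

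In particular, $x_z+x_y\le1$ is valid on $F_1$ for all partners $z$, $y$. Let $F$ be the face of $F_1$ on which all these inequalities are equalities. On $F$, every coordinate is an affine function of the $v_j:=x_{(j,1)}$. For $v\in\{0,1\}^d$, the equalities give $x_{(j,w)}=1$ exactly when $v_j=w_j$. The resulting set $\{z\mid x_z=1\}$ contains no two partners, and it includes the cycle attached to $w$ exactly when $v=w$. Hence the vertices of $F$ correspond to the $v\in V$.
\end{proof}

\begin{example}
Let $V=\{000,111,110,101,011\}$. The segment from $000$ to $111$ contains the barycenter of the other three points, so it is not an edge. Yet no other pair of vertices has the same midpoint. Thus the property in Remark~\ref{R_comb} can fail when pairs are missing from the design.
\end{example}

\end{document}
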